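# Critical Smoothness for Exponential Rates in Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ independent labelled observations in $\mathbb R^d$, consider the classifier that minimizes the empirical logit or square loss plus $\lambda$ times the squared norm of a Sobolev space of integer order $s>d/2$. Suppose that the regression function is $\beta$-Hölder and bounded away from $0$ and $\pm1$. Suppose also that the design distribution dominates a multiple of Lebesgue measure on its support, and that the support has a $C^1$ boundary. The target function need not belong to the Sobolev space. For $d\ge2$, we show that exponential convergence to the Bayes risk is attainable for all such distributions and all $s$ if and only if $\beta\ge d/2$. For $\beta<d/2$ and large $s$, the worst-case rate under the best choice of $\lambda$ is polynomial, with an exponent that tends to $2\beta/d$ as $s\to\infty$. For Lipschitz regression functions and $s>d/2+1$, exponential rates are attainable for all such distributions exactly when $d\le2$ or $d=s=3$.

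## 1 Introduction

Let $S\subset\mathbb R^d$ be the closure of a bounded Lipschitz domain, and let $(X_i,Y_i)$, $i\le n$, be an i.i.d. sample from a distribution $P$ on $S\times\{-1,1\}$. We write $\Pi$ for the law of $X$, $A$ for its support, and $\eta(x):=\mathbb E(Y|X=x)$. For an integer $s>d/2$, let $\mathcal H=\mathcal H^s(S)$ be the Sobolev space with norm
$$\|f\|^2:=\sum_{|\alpha|\le s}\int_S(D^\alpha f)^2dx .$$
We study the estimator
$$\hat f_{n,\lambda}:=\mathop{\rm argmin}_{f\in\mathcal H}\Big[\frac1n\sum_{i=1}^n\ell(Y_if(X_i))+\lambda\|f\|^2\Big],\tag{1}$$
where $\ell$ is the logit loss $\log_2(1+e^{-u})$ or the square loss $(1-u)^2$. Let $f_\lambda$ be the solution of (1) with the average replaced by the expectation. Let $f_*$ minimize the expected loss over all measurable functions. The excess risk of the classifier $\mathrm{sign}(f)$ is
$$\Delta(f):=\int_{\{\mathrm{sign}(f)\ne\mathrm{sign}(\eta)\}}|\eta|\,d\Pi .$$

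For $\beta>0$, denote by $\mathcal P(\beta)$ the class of distributions with the following properties.

**(a)** On $A$, $\eta$ coincides with a $\beta$-Hölder function on $\mathbb R^d$. This means that the derivatives of orders up to $m=\lceil\beta\rceil-1$ are bounded, and those of order $m$ are Hölder with exponent $\beta-m$. Thus $\beta=1$ is the Lipschitz case.

**(b)** For some $\delta>0$, $\delta\le|\eta|\le1-\delta$ on $A$.

**(c)** $A$ lies in the interior of $S$ and is the closure of an open set with $C^1$ boundary. On $A$, $\Pi$ dominates a positive multiple of Lebesgue measure.

These classification problems are easy. By (a) and (b), the regions where $\eta>0$ and $\eta<0$ in $A$ are a positive distance apart. Hoeffding's inequality then shows that a histogram with small fixed cells converges to the Bayes risk exponentially fast, whatever $\beta$ is. We ask when the penalized method (1) does the same.

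Audibert and Tsybakov [3] obtained exponential rates for local polynomial classifiers. Koltchinskii and Beznosova [13] obtained them for (1), with the logit loss, $\beta=1$ and $s>d/2+1$, under the additional assumption $f_*\in\mathcal H$. They call this assumption restrictive and mention, without stating it, a version that avoids it.

Later work on smooth losses keeps a hypothesis of this kind. Nitanda and Suzuki [14] assume $f_*\in\mathcal H$. Pillaud-Vivien, Rudi and Bach [15] assume that some $f_\lambda$ has the correct sign with a margin, and verify this when $f_*\in\mathcal H$. Vigogna, Meanti, De Vito and Rosasco [17] assume that $f_\lambda\to f_*$ uniformly. For the square loss, the interpolation space bounds of Fischer and Steinwart [9], applied to prediction in [7], reach smoothness above $d/2$ when the design density is bounded above and below. For such designs, Hou and Li [12] prove uniform bounds over Hölder classes using a localized wavelet kernel. The hinge loss, whose target is locally constant on $A$, is treated in [8].

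We show that the smoothness requirement can be weakened considerably, but cannot be removed. Smoothness $d/2$ suffices for every $s$, and no smaller value does when $d\ge2$. Below it, for large $s$, method (1) can suffer from the curse of dimensionality on a single fixed distribution in $\mathcal P(\beta)$. This happens at all large sample sizes, even if an oracle chooses $\lambda$ after seeing the data.

## 2 Main Results

All the results hold for both losses. Put
$$\sigma:=s-\frac d2,\qquad \beta_*(\nu):=\Big(\frac2d+\frac1\nu\Big)^{-1}.$$
The function $\beta_*(\nu)$ increases to $d/2$ as $\nu\to\infty$.

**Theorem 1.** *Let $P\in\mathcal P(\beta)$. Suppose that either $\beta\ge\beta_*(s)$ or $\Pi$ has a bounded density. Then $f_\lambda\to f_*$ uniformly on $A$ as $\lambda\to0$. Moreover, there are $\lambda_0,c>0$, depending on $P$, such that*
$$\mathbb E\,\Delta(\hat f_{n,\lambda})\le2\exp\{-c\lambda^2n\}\qquad\text{for all }\lambda\le\lambda_0,\ n\ge1 .$$

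**Theorem 2.** *Let $d\ge2$ and $s>d/2+1$.*

*(i) If $\beta<\beta_*(s-1/2)$, there exist $P\in\mathcal P(\beta)$ and $c<1$ such that $\Delta(f_\lambda)>0$ for every $\lambda>0$ and, for all large $n$,*
$$\inf_{\lambda>0}\mathbb E\,\Delta(\hat f_{n,\lambda})\ge\exp\{-n^c\}.$$

*(ii) If $\beta<\beta_*(\sigma)$ and $a>\frac{2\beta}d\cdot\frac{\sigma}{\sigma-\beta}$, there exists $P\in\mathcal P(\beta)$ such that*
$$\mathbb P\Big\{\Delta(\hat f_{n,\lambda})\ge n^{-a}\text{ for all }\lambda>0\Big\}\to1 .$$

**Theorem 3.** *Let $\beta<d/2$ and $a<\frac{2\beta}d\cdot\frac{2s}{2s+3d}$. There is a sequence $\lambda_n$ such that $\mathbb E\,\Delta(\hat f_{n,\lambda_n})=O(n^{-a})$ for every $P\in\mathcal P(\beta)$.*

Say that $(\beta,s)$ *admits exponential rates* if, for every $P\in\mathcal P(\beta)$, some sequence $\lambda_n$ gives $\mathbb E\,\Delta(\hat f_{n,\lambda_n})=O(e^{-cn})$ with $c>0$. Let $a(\beta,s)$ be the supremum of the exponents $a$ for which the same holds with $O(n^{-a})$.

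**Corollary 1.** *Let $d\ge2$. The pair $(\beta,s)$ admits exponential rates for all $s$ if and only if $\beta\ge d/2$. If $\beta<d/2$, then $a(\beta,s)\to2\beta/d$ as $s\to\infty$.*

**Corollary 2.** *Let $s>d/2+1$. The pair $(1,s)$ admits exponential rates if and only if $d\le2$ or $d=s=3$. If $d\ge3$ and $s\ge5$, then $a(1,s)\le\frac2d\cdot\frac\sigma{\sigma-1}$.*

Corollary 1 follows by letting $s\to\infty$ in the theorems. For Corollary 2, note that $\beta_*(s)\le1$ when $d\le2$ or $d=s=3$. In the remaining cases $d\ge3$ and $s\ge4$, so $\beta_*(s-1/2)\ge21/20$. Finally, $\beta_*(\sigma)>1$ means $\sigma(d-2)>d$. For $s\ge5$ this is checked directly when $3\le d\le6$, and it follows from $\sigma\ge3/2$ when $d\ge7$.

Here is an informal reason for the value $d/2$. With $\lambda=h^{2s}$, the method resolves details of size $h$, and a wrong sign on a ball of radius $h$ costs about $h^d$ in (1). Fitting slightly finer details of $\eta$ gains about $h^{2\beta}$ per unit of mass. The gain can pay for the wrong sign if the ball carries mass $h^{d-2\beta}$, and such a mass is small precisely when $\beta<d/2$. We arrange the mass so that the cheapest way to fit the details is to become very steep.

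For a fixed $s$, the range $\beta_*(s-1/2)\le\beta<\beta_*(s)$ remains undecided. The designs in Theorem 2 have atoms; by Theorem 1, no example with a bounded density exists. The norm is fixed throughout, so tuning a kernel bandwidth is not covered.

## 3 Proofs

As in [13], we test the optimality condition against local perturbations. Here the perturbation is a cutoff of the error itself. This leads to a Caccioppoli inequality and a blow-up argument of the kind used in elliptic regularity theory [10]. A related energy argument for kernel interpolation appears in [11]. The counterexample uses the instability of interpolation at nearly collinear points, which is familiar from finite elements [4]. It has an analogue in Steklov's problem, where a lower bound on a measure fails to keep the orthonormal polynomials bounded [2].

The letters $c,C$ denote positive constants that do not depend on $n$, $\lambda$, or the locations and scales involved. Let $P_n$ be the empirical measure, $(\ell\bullet f)(x,y):=\ell(yf(x))$, and let $K_x\in\mathcal H$ represent evaluation at $x$.

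For both losses,
$$\varphi_q(u):=\tfrac{1+q}2\ell(u)+\tfrac{1-q}2\ell(-u)=\varphi_0(u)-|\ell'(0)|\,qu .$$
The minimizer $\psi(q)$ of $\varphi_q$ equals $\log\frac{1+q}{1-q}$ for the logit loss and $q$ for the square loss. Thus $f_*=\psi(\eta)$ on $A$. For $|q|\le1-\delta$,
$$c\,(v^2\wedge|v|)\le\varphi_q(\psi(q)+v)-\varphi_q(\psi(q))\le Cv^2 .\tag{2}$$
Comparison with $f=0$ shows that the minimal value in (1) is at most $1$.

By (a) and (b), $f_*$ extends to a $\beta$-Hölder function on $\mathbb R^d$. If $\beta<s$, convolution with a kernel having vanishing moments gives functions $g_\varepsilon$, $0<\varepsilon\le1$, such that
$$|g_\varepsilon-f_*|\le C\varepsilon^\beta,\qquad|D^\alpha g_\varepsilon|\le C\varepsilon^{\beta-s}\quad(|\alpha|\le s).\tag{3}$$

Write $Q:=[-1,1]^d$ and $Q_r=Q(x,r):=x+rQ$. For a set $B$, let $|f|_{i,B}^2:=\sum_{|\alpha|=i}\int_B(D^\alpha f)^2$ and $\|f\|_B^2:=\sum_{i\le s}|f|^2_{i,B}$. Then $|f(x+r\,\cdot)|_{s,Q}=r^\sigma|f|_{s,Q_r}$. By the Poincaré and Sobolev inequalities, for every $F$ there is a polynomial $\pi$ of degree less than $s$ with
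$$\sup_Q|F-\pi|+\|F-\pi\|_Q\le C|F|_{s,Q}.\tag{4}$$
Consequently,
$$\sup_Q|F|+\|F\|_Q\le C\big(|F|_{s,Q}+\sup_\Gamma|F|\big)\tag{5}$$
whenever $\sup_Q|\pi|\le C\sup_\Gamma|\pi|$ for all such polynomials. This holds if $\Gamma\subset Q$ has measure at least $c$, by the Remez inequality [6]. It also holds if $\Gamma$ is a fixed finite *determining set*, that is, a set on which no nonzero polynomial of degree less than $s$ vanishes identically.

Fix a smooth function $0\le w_0\le1$ that equals $1$ on $Q$ and is supported inside $2Q$. For $t\le1$ with $Q_{2t}\subset S$, put $w:=w_0((\cdot-x)/t)$ and
$$N_t(u):=\sum_{i<s}t^{i-s}|u|_{i,Q_{2t}} .$$
Let $\mu$ be $P$ or $P_n$, and let $f$ be the corresponding penalized minimizer. Then, for every $g\in\mathcal H$ and $u:=f-g$,
$$\mu\big[w(\ell\bullet f-\ell\bullet g)\big]+\lambda\|u\|^2_{Q_t}\le C\lambda\big(\|g\|^2_{Q_{2t}}+\|u\|_{Q_{2t}}N_t(u)+N_t(u)^2\big).\tag{6}$$
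Indeed, the derivative of the functional at $f$ in the direction $wu$ vanishes. By convexity of $\ell$, this gives $\mu[w(\ell\bullet f-\ell\bullet g)]+2\lambda\langle f,wu\rangle\le0$. By the Leibniz rule, $D^\alpha(wu)-wD^\alpha u$ has $L_2$-norm at most $CN_t(u)$. It remains to use $2D^\alpha fD^\alpha u\ge(D^\alpha u)^2-(D^\alpha g)^2$.

For $x\in A$ and $\lambda=h^{2s}$, define the local energy of $f$ by
$$E(r):=\int_{Q_r}\big((f-f_*)^2\wedge1\big)d\Pi+\lambda\|f\|^2_{Q_r}.$$
The following lemma shows that it decays almost like the volume. No upper bound on $\Pi$ is needed.

**Lemma 1.** *Fix $P\in\mathcal P(\beta)$, $\gamma<d$ and $C_1>0$. There exist a power of two $\vartheta\le1/4$ and $\kappa\in(0,\vartheta)$ with the following property. Let $x\in A$, $h/\kappa\le r\le\kappa$, $f,g\in\mathcal H$, $u=f-g$ and $G\ge0$. Suppose that*

*(i) $E(r)\le\kappa r^d$, and $\langle f,\chi\rangle=0$ for all smooth $\chi$ vanishing on $A$;*

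*(ii) $\int_{Q_r}(g-f_*)^2d\Pi+\lambda\|g\|^2_{Q_r}\le G$;*

*(iii) $E(t)\le C_1\big(G+\lambda\|u\|_{Q_{2t}}N_t(u)+\lambda N_t(u)^2\big)$ for $t=r/4,r/8,\dots,\vartheta r$.*

*Then $E(\vartheta r)\le\vartheta^\gamma E(r)+G/\kappa$.*

*Proof.* Fix $\vartheta$ and suppose that there is a sequence of counterexamples with $\kappa\to0$. Along it, $E(r)>0$ and $G\le\kappa E(r)$. Define $M$ by $\lambda M^2r^{-2\sigma}=E(r)$ and put $U:=u(x+r\,\cdot)/M$. Then $|U|_{s,Q}\le2$.

The boundary of $A$ is $C^1$ and $r\to0$. Hence, along a subsequence, the sets $(A-x)/r$ converge on $Q$ to a set $\Lambda\ni0$ that is a closed half-space or all of $\mathbb R^d$.

By (c) and (ii), $\int_{A\cap Q_r}(u^2\wedge1)dx\le CE(r)$. For every $\zeta>0$, the part of $Q\cap(A-x)/r$ where $|U|>\zeta$ therefore has measure at most
$$\frac{CE(r)}{r^d(\zeta^2M^2\wedge1)}\le C\big(\zeta^{-2}\kappa^{2s}\vee\kappa\big)\to0 .$$
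By (5), $\|U\|_Q\le C$. Passing to a further subsequence, $U\to U_0$ weakly in $\mathcal H^s(Q)$ and strongly in $\mathcal H^{s-1}(Q)$, with $U_0=0$ on $Q\cap\Lambda$.

Take a smooth $\chi$ with compact support in the interior of $Q\setminus\Lambda$, and apply (i) to $\chi((\cdot-x)/r)$. After division by $Mr^{-2\sigma}$, the terms of order less than $s$ are $O(r)$, and the terms of order $s$ containing $g$ are $O(\sqrt\kappa)$. In the limit,
$$\sum_{|\alpha|=s}\int D^\alpha U_0D^\alpha\chi=0 .$$
So $U_0$ solves a strongly elliptic equation with constant coefficients in $Q\setminus\Lambda$, with zero Dirichlet data on the hyperplane $\partial\Lambda$. The standard interior and boundary estimates [1] bound its derivatives of order $s$ on $\frac12Q$ by $C\|U_0\|_Q$, where $C$ depends only on $d$ and $s$. Since $U_0$ vanishes on $\Lambda\ni0$, we get $|D^\alpha U_0(y)|\le C|y|^{s-|\alpha|}$ on $\frac12Q$. Hence, for $t\le1/4$,
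$$\lambda N_{tr}(u)^2/E(r)=N_t(U)^2\to N_t(U_0)^2\le Ct^d .$$

Put $e(t):=\limsup E(tr)/(t^dE(r))$. Then $e(1/2)\le2^d$, and (iii) gives $e(t)\le C(1+\sqrt{e(2t)})$ for $t=1/4,\dots,\vartheta$. Thus $e(\vartheta)\le C_0$, with $C_0$ independent of $\vartheta$. But the counterexamples satisfy $e(\vartheta)\ge\vartheta^{\gamma-d}$, which is impossible for small $\vartheta$. ∎

We also need the following implication, which holds uniformly in $x\in A$ as $h\to0$:
$$h\le r\le Ch,\quad E(r)=o(h^d)\quad\Longrightarrow\quad f(x)-f_*(x)=o(1).\tag{7}$$
To see it, note that by (c) and Chebyshev's inequality, $|f-f_*|=o(1)$ on a subset of $A\cap Q_r$ of measure at least $cr^d$. Also $r^\sigma|f|_{s,Q_r}=o(1)$. Now apply (5) to $f(x+r\,\cdot)-f_*(x)$.

### Proof of Theorem 1

Decreasing $\beta$, we may assume that $\beta\le\beta_*(s)$, with equality unless the density is bounded. We claim that, for $x\in A$ and small $r\ge h$, some $g$ satisfies (ii) with
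$$G=\xi(r)\,h^{2\beta}r^{d-2\beta},\tag{8}$$
where $\xi$ is bounded, does not depend on $x$ or $h$, and $\xi(r)\to0$ as $r\to0$.

If the density is bounded, $g=g_h$ gives $G=Ch^{2\beta}r^d$, which suffices. Otherwise, put
$$\zeta(r):=r^d\vee\sup_{x\in A}\,\min_{z\in Q_r}\Pi(Q_r\setminus\{z\}).$$
Punctured neighbourhoods of any point have mass tending to zero, so $\zeta(r)\to0$ by compactness. Let $z$ attain the minimum for the given cube, and set $\varepsilon:=h(r^d/\zeta(r))^{1/(2s)}$. Add to $g_\varepsilon$ a bump of width $\varepsilon$ and height $O(\varepsilon^\beta)$, so that the resulting function $g$ equals $f_*$ at $z$. It still satisfies (3). The left side of (ii) is then at most
$$C\big(\zeta(r)\varepsilon^{2\beta}+\lambda\varepsilon^{2\beta-2s}r^d\big)\le C\zeta(r)^{1-\beta/s}h^{2\beta}r^{d\beta/s}.$$
For $\beta=\beta_*(s)$ we have $d\beta/s=d-2\beta$, and (8) follows.

Apply Lemma 1 to $f=f_\lambda$ with $\gamma=d-\beta$. Condition (iii) follows from (2) and (6), and the equation in (i) is the optimality condition. Put $r_k:=\vartheta^k\kappa$ and $e_k:=E(r_k)/(h^{2\beta}r_k^{d-2\beta})$. Comparison of $f_\lambda$ with $g_h$ gives $e_0\le C$. As long as the lemma applies,
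$$e_{k+1}\le\vartheta^\beta e_k+C\xi(r_k).$$
Thus $e_k\le\bar e_k$, where $\bar e_k\to0$ is a bounded sequence independent of $x$ and $h$. In particular, $E(r_k)\le C(h/r_k)^{2\beta}r_k^d$. By induction, the lemma does apply while $r_k\ge C_2h$, for a large constant $C_2$.

The first index with $r_k<C_2h$ tends to infinity as $h\to0$. At this index $E(r_k)=o(h^d)$, so (7) proves the uniform convergence.

Choose $\lambda_0$ so that $|f_\lambda-f_*|\le\psi(\delta)/2$ on $A$ for $\lambda\le\lambda_0$. Strong convexity of (1) gives
$$2\lambda\|\hat f_{n,\lambda}-f_\lambda\|\le\big\|(P_n-P)\big[\ell'(yf_\lambda(x))\,y\,K_x\big]\big\|.$$
The right side is the norm of an average of independent, centered, uniformly bounded vectors in $\mathcal H$. By [16], it exceeds $t$ with probability at most $2e^{-cnt^2}$. Take $t$ to be a small multiple of $\lambda$. Outside this event, $\hat f_{n,\lambda}$ has the sign of $\eta$ everywhere on $A$. ∎

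### Proof of Theorem 2

Let $\nu=s-1/2$ in case (i) and $\nu=\sigma$ in case (ii). Since $\beta<\beta_*(\nu)$, we can choose $b$ and then $p$ with
$$\frac{\beta\nu}{\nu-\beta}<b<\frac d2,\qquad\frac b\nu<p<\frac b\beta-1 .$$
Put $k:=p(d-1)$ in case (i) and $k:=0$ in case (ii). Let $\tau>0$ be sufficiently small. For each level $j\ge j_0$, where $j_0$ is large, define
$$h:=2^{-j},\qquad T:=h^{-\tau},\qquad\theta:=h^b,\qquad\omega:=h^p .$$

**The distribution.** Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. A *zigzag* with base $y_0\in[-\frac18,\frac18]^{d-1}\times\{0\}$ consists of the points
$$y_0+i\omega\mathbf e_1+(-1)^i\theta\mathbf e_d,\qquad i=0,\dots,s .$$
Choose $J\asymp h^{-k}$ zigzags for which the cubes $Q(y_0,2s\omega)$ are disjoint. In both cases,
$$\omega^\sigma J^{-1/2}\asymp\omega^\nu=o(\theta).\tag{9}$$
Fix also a finite determining set $\Gamma\subset(\frac12,1)^d$.

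Level $j$ occupies a cube $Q(z_j,R)$ with an inner cube $Q(z_j,R')$. Here $R$ and $R'$ are powers of two such that
$$R\asymp h^\tau,\qquad(R')^d\asymp h^{2b+2\tau}.$$
For small $\tau$, we have $(R')^d\ge h^{d-\tau}$ and, as $j\to\infty$,
$$(h/R')^{2\sigma}h^{-\tau d}\to0,\qquad(R'/R)\,h^{-\tau d}\to0 .\tag{10}$$
Divide $Q(z_j,R)$ into cells $z+hQ$. In every cell, place an atom of mass $h^dT$ at each point of $z+h\Gamma$. Call these atoms *anchors*. In every cell of the inner cube, also place an atom of mass $h^dT\theta^{-2}/J$ at $z+hy$ for each zigzag point $y$. The total mass of level $j$ is $O(h^\tau)$.

Put $u_0:=\psi(1/2)$. Define $f_*$ by adding to $u_0$ disjoint bumps of radius $\omega h/2$ and height $\pm T\theta$, so that
$$f_*(z+hy)=u_0+Ty_d\quad\text{at all zigzag points.}$$
The bumps of level $j$ have Hölder norm $O(T\theta(\omega h)^{-\beta})$. This is a positive power of $h$, so their sum over $j$ is $\beta$-Hölder. Also $\eta:=\psi^{-1}(f_*)$ takes values in $[\frac14,\frac34]$.

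For each $j\ge j_0$, take one more cube, of side of order $j^{-2}$. Divide it into cells $z+2^{-j}Q$ and place a *grid atom* of mass $2^{-jd}$ at the center of each.

Fix a closed ball $B(x_0,\rho_0)$ in the interior of $S$. The sides of all our cubes are summable. For large $j_0$, they can therefore be placed disjointly in the shell $\rho_0/2<|x-x_0|<\rho_0$. For a small $\rho_1$, let
$$A:=\{|x-x_0|\le\rho_1\}\cup\{2\rho_1\le|x-x_0|\le\rho_0\}.$$
Change $\eta$ smoothly inside $B(x_0,2\rho_1)$ so that it equals $-1/2$ on the inner ball.

The measure $\Pi$ consists of the atoms above, a small multiple of Lebesgue measure on $A$, and an atom at $x_0$ carrying the remaining mass. We arrange that $\Pi\{x\ne x_0\}\le\varepsilon_0/2$, for a small constant $\varepsilon_0$. The choices are made in the following order: $\varepsilon_0$, the multiple of Lebesgue measure, $j_0$, and $\rho_1$. The resulting $P$ belongs to $\mathcal P(\beta)$.

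Set $\lambda_0:=2^{-2sj_0}$ and $h_n:=n^{-1/(d+k-\tau/2)}$. We treat three ranges of $\lambda$. In the first two, $f$ is the minimizer for $\mu=P$ or for $\mu=P_n$.

**Large $\lambda$.** Let $\lambda>\lambda_0$. Suppose that $\mu\{x\ne x_0\}\le\varepsilon_0$ and that the mean label $q$ at $x_0$ is at most $-1/4$. This is true for $P$, and it is true for $P_n$ with probability tending to one.

Both losses satisfy $(\ell')^2\le C\ell$, and $\mu(\ell\bullet f)\le1$. By the Cauchy–Schwarz inequality, the optimality condition gives $\|f\|\le C/\lambda$ and
$$\big\|2\lambda f+\mu\{x=x_0\}\,\varphi_q'(f(x_0))K_{x_0}\big\|\le C\sqrt{\varepsilon_0}.$$
There is $c>0$ such that $\varphi_q'\ge c$ on $[-c,\infty)$. Evaluate the last display at $x_0$. For small $\varepsilon_0$, it shows that either $f(x_0)<-c$ or $\lambda f(x_0)\le-c'$, with $c'>0$. In both cases $f(x_0)\le-c/(1+\lambda)$.

Since $\sigma>1$, $f$ is Lipschitz with constant $C/\lambda$. So, for small $\rho_1$, $f<0$ on $B(x_0,3\rho_1)$ for all $\lambda>\lambda_0$. Hence $\Delta(f)\ge c$.

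**Intermediate $\lambda$.** Let $(h/2)^{2s}<\lambda\le h^{2s}$, where $h=2^{-j}$, $j\ge j_0$. The cubes $Q_t$ are now centered at $z_j$, and $t\in[R',R]$ is a power of two. We use three properties of $\mu$:

- at each anchor and zigzag point, the mass of each label is within a factor of two of its $P$-mass;
- at each zigzag point, the mean label differs from $\eta$ by at most $\theta$;
- the mass of $Q_t$, with the anchors and zigzag points removed, is at most $Ct^d$.

They hold for $P$ at all levels. For $P_n$, they hold simultaneously at all levels with $h\ge h_n$, with probability tending to one. Indeed, there are polynomially many conditions. By Bernstein's inequality, each fails with probability at most
$$C\exp\{-cnh^dT/J\}\le C\exp\{-ch_n^{-\tau/2}\}.$$

Fix a smooth $\Phi$ supported in $\frac12Q$ with $\Phi(y)=y_d$ on $\frac14Q$. Let $g(z+hy):=u_0+T\Phi(y)$ in the inner cells and $g:=u_0$ elsewhere. Then $g=f_*$ at the anchors and zigzag points of level $j$, and $\lambda\|g\|^2_{Q_t}\le CT^2t^d$.

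Put $u:=f-g$. Call a zigzag point *bad* if $|u|\ge T\theta/4$ there. Define
$$W(t):=\lambda\|u\|^2_{Q_t}+h^dT\sum_{\text{anchors in }Q_t}|u|+\frac{h^dT^3}J\,\#\{\text{bad points}\}.$$

We bound the loss term in (6) from below, in three parts.

- An anchor contributes at least $wh^dT(c|u|-C)$, because $\ell(v)+\ell(-v)\ge|v|$.
- At a zigzag point $w=1$. By (2), the contribution per unit of mass is at least $c(u^2\wedge|u|)-C\theta|u|\ge\frac c2(u^2\wedge1)-C\theta^2$.
- The rest of $Q_{2t}$ contributes at least $-CT^2t^d$, because $\ell\bullet f\ge0$ and $\ell\bullet g\le CT^2$.

On the right side of (6) we use the interpolation inequality $N_t(u)\le\zeta|u|_{s,Q_{2t}}+C_\zeta t^{-s}|u|_{0,Q_{2t}}$ with a small $\zeta$. For $R'\le t\le R/2$, this gives
$$W(t)\le CT^2t^d+2^{-d-2}W(2t)+C(h/t)^{2s}|u|^2_{0,Q_{2t}} .$$
Applying (5) in each cell, we get
$$|u|^2_{0,Q_{2t}}\le C\Big(h^{2s}|u|^2_{s,Q_{2t}}+h^d\sum_{\text{anchors in }Q_{2t}}u^2\Big)\le C\Big(W(2t)+\frac{W(2t)^2}{h^dT^2}\Big).$$
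Therefore $e(t):=W(t)/(T^2t^d)$ satisfies
$$e(t)\le C+\tfrac14e(2t)+C(h/t)^{2\sigma}\big(e(2t)+e(2t)^2\big).$$

Since the minimal value of the functional is at most one,
$$W(R)\le C\big(1+T^2R^d+T^3(R')^d\big)\le C .$$
So $e(R)\le Ch^{-\tau d}$. By the first relation in (10) and downward induction, $e(t)\le C+e(2t)/2$ and $e(t)\le2C+e(R)t/R$. The second relation in (10) now gives $e(R')\le C$.

It follows that at least half of the inner cells contribute at most $CT^2h^d$ each to $W(R')$. In such a cell, put
$$F(y):=\big(f(z+hy)-u_0\big)/T .$$
By (5), $\|F\|_Q\le C$. Since $\sigma>1$, the gradient of $F$ is bounded and Hölder continuous, with constants independent of $j$. The cell has at most $CJ/T<J/2$ bad points. Hence some zigzag has no bad point and satisfies $|F|_{s,Q(y_0,2s\omega)}\le CJ^{-1/2}$.

A difference of order $s$ annihilates polynomials of degree less than $s$. So (4) and (9) give, for this zigzag,
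$$2^{-s}\sum_{i=0}^s\binom si(-1)^iF(y_0+i\omega\mathbf e_1)=O(\omega^\sigma J^{-1/2})=o(\theta).$$
On the other hand, none of its points is bad, so for each $i$
$$\tfrac34\theta\le(-1)^iF\big(y_0+i\omega\mathbf e_1+(-1)^i\theta\mathbf e_d\big)=(-1)^iF(y_0+i\omega\mathbf e_1)+\theta\big(\partial_dF(y_0)+o(1)\big).$$
Averaging with the binomial weights, we find $\partial_dF(y_0)\ge1/2$ for large $j_0$. Also $F(y_0)=O(\theta)$.

By the regularity of the gradient, $F\le-c$ on a ball of radius $c$ centered a small fixed distance from $y_0$ in the direction $-\mathbf e_d$. Since $T$ is large, $f=u_0+TF$ is negative on the corresponding ball in the cell, while $\eta\ge1/4$ there. Summing over the cells and using the Lebesgue part of $\Pi$, we obtain
$$\Delta(f)\ge c(R')^d\ge ch^{2b+2\tau}.\tag{11}$$
For $\mu=P$, the first two ranges cover all $\lambda$. This proves that $\Delta(f_\lambda)>0$ for every $\lambda$.

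**Small $\lambda$.** It remains to treat $\mu=P_n$ and $\lambda\le h_n^{2s}$. Consider the grid atoms with cells $z+\rho Q$, where $\rho$ is a power of two. Call such an atom *$m$-isolated* if its cell contains at least $m$ observations and all of them equal $(z,-1)$.

Let $I$ be the set of $m$-isolated atoms at which $\hat f_{n,\lambda}\ge0$. Test the optimality condition against a sum of bumps of height one, supported in the cells of $I$. This sum has norm at most $C|I|^{1/2}\rho^{-\sigma}$, and $\lambda\|\hat f_{n,\lambda}\|\le\sqrt\lambda$. Hence
$$|\ell'(0)|\,\frac mn|I|\le Ch_n^s|I|^{1/2}\rho^{-\sigma}.\tag{12}$$

In case (i), take $\rho\asymp h_n^{1/2}$ and $m:=n\rho^d/8$, so that $m\to\infty$. Since $h_n^s\rho^{-\sigma}\asymp\rho^{d+\sigma}$, (12) forces $I=\emptyset$ for large $n$. A given cell contains no observation other than $(z,-1)$ with probability at least $e^{-Cn\rho^d}$. Conditionally on this, its atom is $m$-isolated with probability at least $1/2$. So
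$$\mathbb E\,\Delta(\hat f_{n,\lambda})\ge c\rho^de^{-Cn\rho^d}.$$
Here $\rho$ is a negative power of $n$, up to a constant. Together with the first two ranges, this proves (i).

In case (ii), take $\rho^d\asymp1/n$ and $m=1$. There are $L\asymp n/\log^{2d}n$ grid atoms, each of which is $1$-isolated with probability at least $c$. Changing one observation changes the number of $1$-isolated atoms by at most two, so this number has variance $O(n)$. Hence, with probability tending to one, it is at least $cL$.

By (12), $|I|\le Cn(h_n/\rho)^{2s}=o(L)$, because $h_n=n^{-1/(d-\tau/2)}$. The other isolated atoms are misclassified. Therefore $\Delta(\hat f_{n,\lambda})\ge c/\log^{2d}n$ for all $\lambda\le h_n^{2s}$ simultaneously. Combining this with the first range and (11), we get, with probability tending to one,
$$\inf_{\lambda>0}\Delta(\hat f_{n,\lambda})\ge c\,n^{-(2b+2\tau)/(d-\tau/2)} .$$
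Taking $b$ close to $\beta\sigma/(\sigma-\beta)$ and $\tau$ small proves (ii). ∎

### Proof of Theorem 3

Fix a small $\tau\in(0,2\beta)$ and define $h$ by
$$n=h^{-d-3d^2/(2s)-3\tau}.$$
Let $\lambda_n=\lambda:=h^{2s}$ and $g:=g_h$. Note that $\|\hat f_{n,\lambda}\|\le h^{-s}$.

We first show that, for large $n$, with probability at least $1-1/n$,
$$P_n\big[w(\ell\bullet f-\ell\bullet g)\big]\ge c\,\Pi\big[w((f-f_*)^2\wedge1)\big]-Ch^{2\beta}\,\Pi w-Ch^\tau t^d .\tag{13}$$
This is to hold for all $\|f\|\le h^{-s}$ and all cutoffs $w$ with center $x\in A$ and small dyadic radius $t\ge h$. It is also to hold for $w\equiv1$, $t=1$.

We may decrease the left side by replacing $\ell\bullet f$ with $\tilde\ell\bullet f$, where $\tilde\ell:=\ell\wedge(4/\delta)$ is bounded and Lipschitz. If the truncation is active for either label, the truncated conditional risk is at least $2$, whereas that of $f_*$ is at most $1$. Put $Z:=w(\tilde\ell\bullet f-\ell\bullet g)$ and $V:=\Pi[w((f-f_*)^2\wedge1)]$. By (2) and (3),
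$$|Z|\le C,\qquad PZ\ge cV-Ch^{2\beta}\Pi w,\qquad PZ^2\le C(V+h^{2\beta}\Pi w).$$
For fixed $f$ and $w$, Bernstein's inequality gives (13) outside an event of probability $\exp\{-C'nh^\tau t^d\}$. The constant $C'$ can be made as large as we wish.

Both sides of the truncated inequality are Lipschitz in $(f,w)$ for the uniform norm. So a net of precision $h^\tau t^d$ suffices. Polynomially many centers approximate all the cutoffs to this precision. By (4), on each rescaled cube $Q_{2t}$ the function $f$ is a polynomial with coefficients $O(h^{-s})$, plus a function of Sobolev norm $O(h^{-s}t^\sigma)$. The Sobolev unit ball has $\varepsilon$-entropy $O(\varepsilon^{-d/s})$ in the uniform norm [5]. Hence the logarithm of the size of the net is at most
$$C\log n+C\Big(\frac{h^{-s}t^\sigma}{h^\tau t^d}\Big)^{d/s}\le Cnh^\tau t^d .$$
The same bound holds for $w\equiv1$, $t=1$. A union bound proves (13).

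Work on this event, with $f=\hat f_{n,\lambda}$. Comparison of $f$ with $g$ in (1), together with (13) for $w\equiv1$, shows that $E(r)\le Ch^\tau$ for every cube. By (6) and (13), conditions (ii) and (iii) of Lemma 1 hold for dyadic $r$, with
$$G=C\big(h^{2\beta}\Pi(Q_r)+h^\tau r^d\big).$$

Take $\gamma=d-\tau/2$ and $r_k=\vartheta^kr_0$, where $r_0\le\kappa$ is a fixed power of two. For $x\in A$, call a radius $r$ *heavy* if $h^{2\beta}\Pi(Q_r)>h^\tau r^d$. Suppose that $r_0,\dots,r_{k-1}$ are at least $h/\kappa$ and are not heavy. Then induction gives
$$E(r_k)\le Ch^\tau r_k^\gamma\le Ch^{\tau/2}r_k^d .\tag{14}$$
Indeed, the $i$th application of the lemma increases $E(r_i)/r_i^\gamma$ by at most $Ch^\tau r_i^{\tau/2}$, and these increments are summable. For large $n$, the second bound in (14) ensures condition (i) at each step.

Let $x\in A$ be misclassified, so that $|f(x)-f_*(x)|\ge\psi(\delta)$. If no $r_k\ge h/\kappa$ were heavy, (14) and (7) would give a contradiction for large $n$. At the first heavy radius $r$, (14) yields
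$$E(r)\le r^d\le h^{2\beta-\tau}\Pi(Q_r).$$
So the misclassified part of $Q_r$ has mass at most $Ch^{2\beta-\tau}\Pi(Q_r)$. By the Besicovitch covering theorem, a subfamily of these cubes with bounded overlap covers the misclassified set. Therefore
$$\mathbb E\,\Delta(\hat f_{n,\lambda_n})\le Ch^{2\beta-\tau}+1/n ,$$
which is $O(n^{-a})$ when $\tau$ is small enough. ∎
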